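# SHADOWING OF ACCELERATED ADMM BY ITS FLOW FOR TAME CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated alternating direction method of multipliers (ADMM), run without restart, is modeled by a second order flow with damping $r/t$. This flow can fail to have the eventual shadowing property even for a quadratic objective. We prove that for large penalty $\rho$ it nevertheless shadows the iterates for all time. We assume that the two terms of the objective are finite and convex, that the minimizer is unique, and that either both terms are semialgebraic (more generally, definable in an o-minimal structure) or the second term is differentiable. For $r\ge3$, and with a nonempty bounded set of minimizers in place of a unique one, the $O(\rho/k^2)$ bound of the flow holds at every iteration, up to an additive error that vanishes as $\rho\to\infty$. In contrast, convexity alone does not suffice. We construct one nonsmooth strongly convex problem on $\mathbb R^6$ and one initial point from which the iterates diverge to infinity for a sequence of penalties tending to infinity.

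2020 *Mathematics Subject Classification.* Primary 37N40; Secondary 90C25, 03C64.

*Key words and phrases.* Shadowing property, accelerated ADMM, vanishing damping, o-minimal structure, recurrence.

## 1. Introduction

A differential equation describes the long time behavior of an optimization method only if its solutions stay near the iterates on the whole time axis. Jung, Shin and Yun [10] approached this question for ADMM through the shadowing property. For $C^2$ strongly convex objectives, they proved that the first order ADMM flow has the eventual shadowing property and that the undamped second order flow does not. They left the accelerated method with time dependent damping for future work. Its model is the *accelerated ADMM flow* of França, Robinson and Vidal [6, 7]:

$$
\ddot X+\frac rt\dot X\in-\lambda\,\partial V(X),\qquad \dot X(0)=0, \tag{1.1}
$$

where $r>0$ and $\lambda=(A^\top A)^{-1}$.

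The flow comes from the problem

$$
\min_{x\in\mathbb R^n}V(x):=g_1(x)+g_2(Ax), \tag{1.2}
$$

which we study under the following assumptions.

(H1) $g_1:\mathbb R^n\to\mathbb R$ and $g_2:\mathbb R^m\to\mathbb R$ are convex, and possibly nonsmooth.

(H2) $A\in M_{m\times n}(\mathbb R)$ is injective.

(H3) $\arg\min V$ is nonempty and bounded.

Accelerated ADMM [8, 6] with penalty $\rho>0$ is

$$
\begin{aligned}
(\hat z^k,\hat u^k)&=(z^k,u^k)+\beta_k(z^k-z^{k-1},\,u^k-u^{k-1}),\\
x^{k+1}&=\arg\min_x\ g_1(x)+\tfrac\rho2\|Ax-\hat z^k+\hat u^k\|^2,\\
z^{k+1}&=\arg\min_z\ g_2(z)+\tfrac\rho2\|Ax^{k+1}-z+\hat u^k\|^2,\\
u^{k+1}&=\hat u^k+Ax^{k+1}-z^{k+1}.
\end{aligned}\tag{1.3}
$$

Here $z^0=Ax^0$, $\beta_0=0$, and $\beta_k=\frac{k-1}{k-1+r}$ for $k\ge1$. The $k$th iterate corresponds to the time $t_k=k/\sqrt\rho$.

No shadowing lemma for arbitrary pseudo-orbits can connect (1.3) with (1.1). Indeed, let $V(x)=x^2/2$ and $\lambda=1$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $\chi(t/T)\sin t$ solves (1.1) up to a uniform error $O(1/T)$, whereas every true solution tends to $0$.

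The algorithm faces the same danger. One step can create energy of order $1/\rho$, while the damping removes energy of order $1/k$. After about $\rho$ steps, the outcome is decided by two effects that the flow does not see. The implicit steps dissipate energy, and oscillations of the multiplier create it. For nonsmooth problems these two effects have the same order.

Goldstein, O'Donoghue, Setzer and Baraniuk [8] proved a fast rate for the method when both terms are strongly convex and one is quadratic, and they used restarts otherwise. França, Robinson and Vidal [6] asked whether the $O(1/t^2)$ rate of the flow passes to (1.3) under convexity alone. The continuous limits in [6, 7, 16, 18] give no control that is uniform in time. The shadowing theorems of Orvieto and Lucchi [12] rely on contraction or hyperbolicity. Treating the splitting error as an inexact oracle leads to an error that grows with $k$, as in [3]. Closest in spirit is the theorem of Josz and Lai [9] on constant step methods for tame functions. Their limiting flow is strictly dissipative, whereas (1.1) becomes conservative as $t\to\infty$. We know of no earlier guarantee for (1.3), uniform in time, when neither term is smooth or strongly convex.

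In Section 2, we state our results. In Section 3, we show that dissipation prevails if both terms are definable or if $g_2$ is differentiable. The main step magnifies the objective along the iterates and combines Poincaré recurrence with o-minimality. In Section 4, we construct a strongly convex problem on which energy creation prevails. The passage to the flow on bounded time intervals is given in the Appendix.

## 2. Preliminary definitions and statements

A *solution* of (1.1) is a $C^1$ curve $X:[0,\infty)\to\mathbb R^n$ with locally Lipschitz derivative and $\dot X(0)=0$ that satisfies the inclusion almost everywhere. We do not need uniqueness of solutions.

**Definition 2.1.** A solution $X$ *$\epsilon$-shadows* a run of (1.3) if
$$\|x^k-X(t_k)\|+\|z^k-AX(t_k)\|\le\epsilon\quad\text{for all }k\ge0.$$
It *eventually $\epsilon$-shadows* the run if this holds for all large $k$.

We call a function *definable*, or tame, if its graph belongs to a fixed o-minimal expansion of the real field [4]. The reader may read "semialgebraic" throughout. Polyhedral functions, $\ell_p$ norms, the nuclear norm, and the hinge and logistic losses are all definable in one such structure. Sums, compositions and partial infima preserve definability. We also use two known facts.

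(O1) A definable function $\mathbb R\to\mathbb R$ has a limit in $[-\infty,\infty]$ at $+\infty$; see [4].

(O2) If $\Phi(a,x)$ is definable and $\Phi(a_i,\cdot)$ converges pointwise to a real valued function, then the limit is definable. This is a consequence of the Marker–Steinhorn theorem [11]; see [5].

Our main result is the following.

**Theorem 2.2.** *Assume (H1)–(H3) and $r>0$, and suppose that*

*(a) $g_1$ and $g_2$ are definable, or*

*(b) $g_2$ is differentiable.*

*Fix $x_*\in\arg\min V$. For all $R,\epsilon>0$ there is $\rho_0$ with the following property. For every run of (1.3) with*
$$\rho\ge\rho_0,\qquad\|A(x^0-x_*)\|\le R,\qquad\|\rho u^0\|\le R, \tag{2.1}$$
*there is a solution $X$ of (1.1) with $\|A(X(0)-x_*)\|\le R$ and*
$$|V(x^k)-V(X(t_k))|\le\epsilon\quad\text{for all }k\ge0 .$$
*If the minimizer is unique, then $X$ can be chosen so that it also $\epsilon$-shadows the run.*

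**Corollary 2.3.** *Under the hypotheses of Theorem 2.2, the following hold for all runs satisfying (2.1), provided $\rho_0$ is large enough.*

*(i) If $r\ge3$, then*
$$V(x^k)-\min V\le\frac{(r-1)^2\rho R^2}{2k^2}+\epsilon\quad\text{for all }k\ge1 .$$

*(ii) If $g_1,g_2$ are polyhedral and the minimizer is unique, then $\limsup_k\|x^k-x_*\|\le C/\rho$, where $C$ does not depend on $\rho$ or on the run.*

The term $\epsilon$ in (i) cannot be removed, and the finiteness of the functions in (H1) cannot be dropped (Remark 4.2). One might expect the alternative (a) or (b) to be unnecessary for a convex problem. This is false.

**Theorem 2.4.** *For every $r>0$ there are a problem satisfying (H1)–(H3) with $n=6$, $m=8$, $g_1=0$ and $V$ strongly convex, a point $x^0$, and penalties $\rho_j\to\infty$ with the following property. For every $j$, the run with $\rho=\rho_j$ and $u^0=0$ satisfies $\|x^k\|\to\infty$. In particular, no solution of (1.1) eventually $\epsilon$-shadows it, for any $\epsilon$.*

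## 3. Proof of the shadowing theorem

After a linear change of $x$ and an orthogonal change of $z$, we may assume that $A$ is the inclusion $\mathbb R^n\subset\mathbb R^m$, so that $\lambda=I$. Let $\Pi$ be the orthogonal projection onto $\mathbb R^n$, and normalize $\min V=0$. We write $h=1/\rho$, $x_k=x^k$, $z_k=z^k$ and $y_k=\rho u^k$. For a sequence $(c_k)_{k\ge0}$, put $c_{-1}=c_0$ and
$$\Delta c_k=c_k-c_{k-1},\qquad \mathcal Dc_k=\Delta c_k-\beta_{k-1}\Delta c_{k-1}.$$
By the optimality conditions, (1.3) is equivalent to the existence of vectors $p_k\in\mathbb R^m$ such that, for $k\ge1$,

$$
\begin{gathered}
\Pi p_k\in\partial g_1(x_k),\qquad y_k\in\partial g_2(z_k),\qquad \mathcal Dz_k=ha_k,\qquad x_k-z_k=hb_k,\\
\text{where}\quad a_k=-(p_k+y_k),\qquad b_k=\mathcal Dy_k .
\end{gathered}\tag{3.1}
$$

We set $b_0=0$ and define
$$E_k=g_1(x_k)+g_2(z_k)+\frac{\|\Delta z_k\|^2}{2h},$$
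$$B_k=\frac1h\big(\langle p_k,\Delta x_k\rangle-\Delta g_1(x_k)+\langle y_k,\Delta z_k\rangle-\Delta g_2(z_k)\big).$$
Convexity gives $B_k\ge0$. Using $\Delta x_k=\Delta z_k+h\Delta b_k$ and $\|\Delta z_k-ha_k\|\le\|\Delta z_{k-1}\|$, we obtain

$$
\Delta E_k\le h\Theta_k,\qquad \Theta_k:=\langle p_k,\Delta b_k\rangle-\tfrac12\|a_k\|^2-B_k . \tag{3.2}
$$

The last two terms of $\Theta_k$ are a numerical dissipation, related to the Hessian damping of [15]. The first term has no sign.

Let $E^*=1+\max\{V(x):\|x-x_*\|\le R\}$.

**Lemma 3.1.** *There is $C$ such that the following holds for small $h$ and initial data as in (2.1). If $E_j\le E^*$ for all $j<k$, then for $1\le j\le k$,*
$$\|z_j\|,\ \|y_j\|,\ \|p_j\|,\ \|b_j\|\le C,\qquad\|\Delta z_j\|\le C\sqrt h. \tag{3.3}$$

*Proof.* Let $K$ be the closed unit neighborhood in $\mathbb R^m$ of the compact convex set $\{V\le E^*+1\}$. Let $L\ge R$ bound the subgradients of $g_1$ and $g_2$ on $K$.

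Suppose that $x_i,z_i\in K$ for all $i\le j$. Then $y_i$, $\Pi p_i$ and $b_i$ are bounded in terms of $L$. Since $(I-\Pi)z_i=-h(I-\Pi)b_i$, so is $(I-\Pi)a_i$, and hence so are $a_i$ and $p_i$.

If $j<k$, then $V(x_j)+\|\Delta z_j\|^2/(2h)\le E^*+O(h)\le E^*+1$. The proximal maps of $hg_1$ and $hg_2$ move points of $K$ by at most $hL$. Thus $x_{j+1}$ and $z_{j+1}$ lie within $O(\sqrt h)$ of $x_j$, and so belong to $K$. Induction gives the claim. □

Wherever (3.3) holds, (3.2) and the local Lipschitz continuity of $g_2$ give a constant $C'$ such that

$$
\Delta E_k\le C'h,\qquad \Big|E_k-V(x_k)-\frac{\|\Delta z_k\|^2}{2h}\Big|\le C'h. \tag{3.4}
$$

The next lemma says that a definable convex function which recurs under shifts is a fixed profile moving along a parabola.

**Lemma 3.2.** *Let $G:\mathbb R\times\mathbb R^m\to\mathbb R$ be convex and definable. Suppose that there are $K_i\to\infty$ and affine maps $\ell_i:\mathbb R\to\mathbb R^m$, $\kappa_i:\mathbb R\to\mathbb R$ such that*
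$$G(s+K_i,\xi+\ell_i(s))-\kappa_i(s)\to G(s,\xi)\quad\text{locally uniformly}.$$
*Put $\phi=G(0,\cdot)$. Then there are a subspace $N_G$, a polynomial $P_G:\mathbb R\to N_G$ of degree at most two, and a function $\kappa$ such that:*

*(i) $G(s,\xi)=\phi(\xi-P_G(s))+\kappa(s)$;*

*(ii) for $d\perp N_G$, the difference $\phi(\xi+d)-\phi(\xi)$ is a linear form in $d$ that does not depend on $\xi$;*

*(iii) for each $s$, the projection of $\ell_i(s)-P_G(s+K_i)$ onto $N_G$ is bounded in $i$.*

*Proof.* The functions $G(s,\cdot)$ have a common recession function. By [14, Theorem 13.3], the domains of their conjugates have a common relative interior $Y$. Let $N_G=\operatorname{span}(Y-Y)$. For $y\in Y$, the recession function of $G(s,\cdot)-\langle y,\cdot\rangle$ vanishes on $N_G^\perp$ and is positive on $N_G\setminus\{0\}$. So this function is constant along $N_G^\perp$ and coercive on $N_G$. This proves (ii).

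Let $\Gamma(s,y)=\min_\xi\,(G(s,\xi)-\langle y,\xi\rangle)$ for $y\in Y$. It is finite, convex and definable in $s$, and concave in $y$. When convex functions converge locally uniformly to a coercive function, their minima converge. Applying this on $N_G$, we get

$$
\Gamma(s+K_i,y)+\langle y,\ell_i(s)\rangle-\kappa_i(s)\to\Gamma(s,y). \tag{3.5}
$$

By (O1), a definable function $\delta$ with $\delta(s+K_i)\to\delta(s)$ for all $s$ is constant. By (3.5), this applies to
$$\delta(s)=\Gamma(s+\tau,y)-2\Gamma(s,y)+\Gamma(s-\tau,y)$$
for every $\tau$. Hence $\Gamma(\cdot,y)$ is a polynomial of degree at most two. It also applies to
$$\delta(s)=\Gamma(s,y)+\Gamma(s,y')-2\Gamma\big(s,\tfrac{y+y'}2\big).$$
Hence the continuous function $\Gamma(s,\cdot)-\Gamma(0,\cdot)$ is affine on $Y$. Therefore
$$\Gamma(s,y)=\Gamma(0,y)-\langle y,P_G(s)\rangle+\kappa(s),$$
with $P_G$ as in the statement. Since $G(s,\xi)=\sup_{y\in Y}(\Gamma(s,y)+\langle y,\xi\rangle)$, this gives (i). Subtracting (3.5) at two points of $Y$ gives (iii). □

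A *block* is a finite piece $k_0\le k\le k_0+N$ of any solution of (3.1) on which (3.3) holds. A *late family of duration $T>0$* is a sequence of blocks, with a common constant $C$, along which
$$h\to0,\qquad N\sqrt h\to T,\qquad \max_{k_0\le k\le k_0+N}\frac{1-\beta_k}{\sqrt h}\to0 .$$
In a late family, uniformly apart from the first two indices,

$$
\Delta^2z_k=h(a_k+o(1)),\qquad b_k=\Delta^2y_k+o(1). \tag{3.6}
$$

Sums over a block run over $k_0<k\le k_0+N$.

**Lemma 3.3.** *Assume (a) or (b). If $\frac1N\sum a_k\to\bar a$ along a late family, then*
$$\limsup\frac1N\sum\Theta_k\le-\tfrac12\|\bar a\|^2 .$$

*Proof.* Since $\Theta_k$ is bounded above, boundedly many indices at the ends of a block may be ignored. In case (b), $\nabla g_2$ is uniformly continuous on bounded sets, so $b_k\to0$ uniformly. The claim then follows from $B_k\ge0$ and Jensen's inequality.

Assume (a). We use empirical measures in the manner of Krylov and Bogolyubov; see [1] for another use of such measures in nonsmooth optimization.

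*Step 1: magnification.* Define
$$f(x)=\inf_{x'\in\mathbb R^n}\big(g_1(x')+C\|x-x'\|\big),\qquad g(z)=\inf_{z'\in\mathbb R^m}\big(g_2(z')+C\|z-z'\|\big).$$
These functions on $\mathbb R^m$ are convex, definable and $C$-Lipschitz. By (3.3), they agree with $g_1$ at $x_k$ and with $g_2$ at $z_k$. Moreover $p_k\in\partial f(x_k)$ and $y_k\in\partial g(z_k)$. Put
$$
\begin{aligned}
G_k(s,\xi)&=h^{-1}\big(g(z_k+s\Delta z_k+h\xi)-g(z_k)-s\langle y_k,\Delta z_k\rangle\big),\\
F_k(s,\xi)&=h^{-1}\big(f(x_k+s\Delta x_k+h\xi)-f(x_k)-s\langle p_k,\Delta x_k\rangle\big).
\end{aligned}
$$
They are convex, $C$-Lipschitz in $\xi$, and vanish at the origin. They satisfy

$$
G_k(s,\xi)\ge\langle y_k,\xi\rangle,\qquad F_k(s,\xi)\ge\langle p_k,\xi\rangle,\qquad B_k=F_k(-1,0)+G_k(-1,0). \tag{3.7}
$$

Fix an integer $J\ge1$. Since $\Delta^2z_k=O(h)$, we have, for $|s|\le J$ and $k$ away from the ends,
$$0\le G_k(s,0)\le G_k(J,0)+G_k(-J,0)=\frac{g(z_{k+J})-2g(z_k)+g(z_{k-J})}h+O(J^2).$$
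The sum over $k$ of the numerators telescopes to $O(J^2\sqrt h)$, and $Nh\sim T\sqrt h$. So the average over these $k$ of $\sup_{|s|,\|\xi\|\le J}|G_k(s,\xi)|$ stays bounded. The same holds for $F_k$, because $\Delta^2x_k=O(h)$.

*Step 2: an invariant measure.* Regard $\omega_k=(y_k,p_k,G_k,F_k)$ as a point of the following Polish space $S$. The first two entries lie in the closed ball of radius $C$. The last two are convex functions, nonnegative on $\{\xi=0\}$, with the topology of locally uniform convergence. Put $\omega_k=0$ unless $k_0<k\le k_0+N$.

Locally uniformly bounded sets of convex functions are relatively compact. By Step 1 and Markov's inequality, the measures
$$\frac1N\sum_k\delta_{(\omega_{k+j})_{j\in\mathbb Z}}$$
on $S^{\mathbb Z}$ are therefore tight. Along a subsequence realizing the upper limit in the lemma, they converge to a shift invariant probability measure $\mu$.

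For $\omega=(y_j,p_j,G_j,F_j)_{j\in\mathbb Z}$, define $a_j=-(p_j+y_j)$, $b_j=\Delta^2y_j$ and
$$\Theta_j(\omega)=\langle p_j,\Delta b_j\rangle-\tfrac12\|a_j\|^2-F_j(-1,0)-G_j(-1,0).$$
The function $\Theta_0$ is continuous and bounded above. By (3.6) and (3.7),

$$
\limsup\frac1N\sum\Theta_k\le\int\Theta_0\,d\mu,\qquad \bar a=\int a_0\,d\mu. \tag{3.8}
$$

Every $\omega\in\operatorname{supp}\mu$ is a limit of sequences $(\omega_{k+j})_j$, with the distance from $k$ to the ends of the block tending to infinity. Thus the inequalities in (3.7) hold for $\omega$, and $F_0,G_0$ are definable by (O2).

By (3.6), $h^{-1}(z_{k+j}-z_k-j\Delta z_k)$ converges to the sequence $\xi_j$ determined by
$$\xi_{-1}=\xi_0=0,\qquad\Delta^2\xi_j=a_j.$$
The same expression for $x$ converges to $\xi_j'=\xi_j+b_j-b_0-j\Delta b_0$. The definitions in Step 1 give, in the limit,

$$
\begin{aligned}
G_j(s,\xi)&=G_0(s+j,\ \xi+\xi_j+s\Delta\xi_j)-\kappa_j(s),\\
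F_j(s,\xi)&=F_0(s+j,\ \xi+\xi'_j+s\Delta\xi'_j)-\kappa'_j(s),
\end{aligned}\tag{3.9}
$$

where $\kappa_j$ and $\kappa_j'$ are affine.

*Step 3: a common moving frame.* By Poincaré's recurrence theorem, almost every $\omega\in\operatorname{supp}\mu$ is the limit of its own shifts by some integers $K_i\to\infty$. Fix such an $\omega$, and let $\mathcal J$ be the set of all $K_i$ and $K_i-1$.

By (3.9), Lemma 3.2 applies to $G_0$ and $F_0$. It gives subspaces $N_G,N_F$ and polynomials $P_G,P_F$. By (iii) with $s=0,-1$, the projections of $\xi_j-P_G(j)$ onto $N_G$ and of $\xi'_j-P_F(j)$ onto $N_F$ are bounded on $\mathcal J$.

Consider the vectors $d$ for which $\langle d,\xi_j\rangle$ differs from a polynomial of degree at most two by a bounded amount on $\mathcal J$. They form a subspace, which contains $N_G$ and $N_F$. It also contains $(N_F+N_G)^\perp$. Indeed, for $d$ in this space, (ii), (3.7) and (3.9) show that $\langle d,y_j\rangle$ and $\langle d,p_j\rangle$ do not depend on $j$, and hence neither does $\langle d,\Delta^2\xi_j\rangle$.

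Consequently there is a polynomial $P:\mathbb R\to\mathbb R^m$ of degree at most two such that
$$\eta_j:=\xi_j-P(j)\quad\text{is bounded on }\mathcal J .$$
The sequence $\xi_j-P_G(j)-\eta_j$ is a polynomial in $j$. Its projection onto $N_G$ is bounded on $\mathcal J$, hence constant. The same is true of the projection of $\xi'_j-P_F(j)-\eta_j-b_j$ onto $N_F$. By (i), (ii) and (3.9), there are finite convex functions $\phi,\psi$, independent of $j$, and constants $c_j,c'_j$ such that
$$G_j(-1,\xi)=\phi(\xi+\eta_{j-1})+c_j,\qquad F_j(-1,\xi)=\psi(\xi+\eta_{j-1}+b_{j-1})+c_j' .$$

*Step 4: energy in the moving frame.* Apply (3.7) with $s=-1$, taking $\xi=\Delta\eta_j$ for $G_j$ and $\xi=\Delta\eta_j+\Delta b_j$ for $F_j$. This yields
$$
\begin{aligned}
G_j(-1,0)&\ge\langle y_j,\Delta\eta_j\rangle-\Delta\phi(\eta_j),\\
F_j(-1,0)&\ge\langle p_j,\Delta\eta_j+\Delta b_j\rangle-\Delta\psi(\eta_j+b_j).
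\end{aligned}
$$
In $\Theta_j$ the term $\langle p_j,\Delta b_j\rangle$ now cancels, and we get
$$\Theta_j\le\langle a_j,\Delta\eta_j\rangle-\tfrac12\|a_j\|^2+\Delta\big(\phi(\eta_j)+\psi(\eta_j+b_j)\big).$$
Let $c=P''$, so that $\Delta^2\eta_j=a_j-c$. Then
$$\langle a_j-c,\Delta\eta_j\rangle=\tfrac12\Delta\|\Delta\eta_j\|^2+\tfrac12\|a_j-c\|^2 .$$
Substituting this, we obtain
$$\Theta_j\le\Delta H_j-\tfrac12\|c\|^2,\qquad H_j:=\phi(\eta_j)+\psi(\eta_j+b_j)+\tfrac12\|\Delta\eta_j\|^2+\langle c,\eta_{j-1}\rangle .$$
Both $H_{K_i}$ and $\Delta\eta_{K_i}$ are bounded. Hence
$$\limsup_i\frac1{K_i}\sum_{j=1}^{K_i}\Theta_j\le-\tfrac12\|c\|^2,\qquad\frac1{K_i}\sum_{j=1}^{K_i}a_j\to c .$$

By (3.8), we may assume that $\Theta_0$ is integrable. The Birkhoff averages $\Theta^*$ of $\Theta_0$ and $a^*$ of $a_0$ then satisfy $\Theta^*\le-\frac12\|a^*\|^2$ almost everywhere. We integrate this inequality and conclude by Jensen's inequality and (3.8). □

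**Lemma 3.4.** *Assume (a) or (b). Given $C$ and $e>0$, let $T=1+\operatorname{diam}(\arg\min V)/\sqrt{2e}$. There is $\delta>0$ such that every block with*
$$h\le\delta,\qquad N=\lceil T/\sqrt h\rceil,\qquad\max_k(1-\beta_k)\le\delta\sqrt h,\qquad E_{k_0}\ge e$$
*satisfies $E_{k_0+N}\le E_{k_0}-\delta\sqrt h$.*

*Proof.* Otherwise there is a late family of duration $T$ with $E_{k_0}\ge e$ and
$$\liminf\,(E_{k_0+N}-E_{k_0})/\sqrt h\ge0.$$
By Lemma 6.1, positions and rescaled velocities converge along a subsequence to a solution of $\ddot X\in-\partial V(X)$ on $[0,T]$. By (3.4), $V(X(0))+\frac12\|\dot X(0)\|^2\ge e$.

Split the blocks at a time $t\in(0,T)$. By (3.6), the mean of $a_k$ over the first part tends to $(\dot X(t)-\dot X(0))/t$. We apply (3.2) and Lemma 3.3 to both parts. The second part contributes a nonpositive amount, so
$$0\le-\frac{\|\dot X(t)-\dot X(0)\|^2}{2t}.$$
Thus $\dot X$ is constant and $0\in\partial V(X(t))$. So $X$ traverses a segment of $\arg\min V$ with speed at least $\sqrt{2e}$ for a time $T$. This contradicts the choice of $T$. □

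*Proof of Theorem 2.2.* Take any sequence of runs with $h\to0$ and initial data as in (2.1). It suffices to find a subsequence and a solution $X$ for which the errors in the theorem tend to zero, uniformly in $k$.

Since $E_0\le E^*-1$, Lemma 3.1 and (3.4) show that $E_k\le E^*$ and (3.3) hold for $k\le1/(C'h)$. By Lemma 6.1, a subsequence converges on bounded time intervals to a solution $X$ with $\|X(0)-x_*\|\le R$. On these intervals $E_k-\mathcal E(t_k)\to0$ uniformly, where $\mathcal E=V(X)+\frac12\|\dot X\|^2$.

Fix $e\in(0,\frac12)$, and take $\delta$ and $N$ from Lemma 3.4. By Lemma 6.2 there is $\bar t>2r/\delta$ with $\mathcal E(\bar t)<e$. Let $\bar k=\lceil\bar t/\sqrt h\rceil$. For small $h$ we have $E_{\bar k}<e$, and $1-\beta_k\le\delta\sqrt h$ for all $k\ge\bar k$.

Cut the remaining run into pieces of $N$ steps. We claim that the energy is at most $e+C'Nh$ at the start of each piece. Suppose this holds for one piece. By Lemma 3.1 and (3.4), applied step by step, the piece is a block on which
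$$E_k\le e+2C'Nh\le2e\le E^* .$$
If its initial energy is less than $e$, then its final energy is at most $e+C'Nh$. Otherwise, by Lemma 3.4, its final energy is smaller than its initial energy. The claim follows by induction.

Thus (3.3) holds for all $k$, and $E_k\le2e$ for $k\ge\bar k$. For such $k$ and small $h$, both $V(x_k)$ and $V(X(t_k))$ lie in $[0,3e]$. If the minimizer is unique, the diameter of $\{V\le3e\}$ tends to zero with $e$, and also $\|z_k-x_k\|\le Ch$. For $k\le\bar k$ we have uniform convergence. Since $e$ is arbitrary, the theorem follows. □

*Proof of Corollary 2.3.* Part (i) follows from Theorem 2.2 and Lemma 6.2.

For (ii), normalize $x_*=0$ and $g_1(0)=g_2(0)=0$. Near $0$, both functions agree with positively homogeneous polyhedral functions, and $V(x)\ge c\|x\|$ for some $c>0$. By the preceding proof, for large $\rho$ the bounds (3.3) hold for all $k$, and eventually the run stays in this neighborhood with $E_k\le1$. For the tail of the run we may therefore assume that $g_1,g_2$ are positively homogeneous.

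Let $M$ be a large constant, and suppose that $E_k=e\in[Mh,1]$ with $k$ large. Dividing $x$, $z$ and $h$ by $e$ preserves (3.1) and (3.4). It leaves $y,p,b$ unchanged and makes the energy equal to $1$. The new step is $h'=h/e\in[h,1/M]$.

During the next $\lceil1/\sqrt{h'}\rceil$ steps the new energy is at most $2$. Hence (3.3) holds for them with a constant independent of $e$, $h$ and $M$. Lemma 3.4 applies if $M\ge1/\delta$ and $1-\beta_k\le\delta\sqrt h$. In the original units, over these steps the energy stays at most $2e$ and falls by at least $\delta\sqrt{he}\ge\delta h$.

So the energy eventually drops below $Mh$. Each later excursion above $Mh$ starts below $(M+C')h$, and hence stays below $2(M+C')h$. Now (3.4) and $V\ge c\|\cdot\|$ give (ii). □

## 4. Nonshadowing for a strongly convex problem

We prescribe the iterates first and then obtain $g_2$ by convex interpolation, a device familiar from [14, Section 24] and [17].

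Let $A$ be the inclusion of $\mathbb R^6=\mathbb R^2\times\mathbb C^2$ into $\mathbb R^8=\mathbb R^6\times\mathbb C$, with real inner products. Write $z=(q,\zeta)$, $q=(\eta,\xi)$ and $y=(s,w)$. For $g_1=0$, the system (3.1) reduces to

$$
s_k=-\frac{\mathcal Dq_k}h,\qquad\zeta_k=-h\mathcal Dw_k,\qquad x_k=q_k+h\mathcal Ds_k,\qquad(s_k,w_k)\in\partial g_2(q_k,\zeta_k). \tag{4.1}
$$

Given sequences $(\xi_k)$ and $(w_k)$, put $e_k=\xi_k+\mathcal D\xi_k/h$ and $\zeta_k=-h\mathcal Dw_k$. We call $d_k=(\xi_k,e_k,w_k,\zeta_k)$ the *datum* at $k$. For two data, let
$$I(d,d')=\tfrac14\|\xi'-\xi\|^2+\langle e,\xi'-\xi\rangle+\langle w'-w,\zeta'\rangle .$$
In the next lemma, a rapidly rotating multiplier drives an outward spiral.

**Lemma 4.1.** *There are $\vartheta,W,C>0$ with the following property for all small $\tau=\sqrt h$. Let $\nu\in\mathbb C^2$ be a unit vector, and let*
$$\xi_k=\exp\big((2\tau^2+i\tau)k\big)\nu,\qquad w_k=W\exp\big((2\tau^2+i\vartheta)k\big).$$
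*If $1-\beta_{k-1}$ and $1-\beta_{l-1}$ are at most $\tau^4$, then*
$$\|e_k\|\le C\tau\|\xi_k\|,\qquad|\zeta_k|\le C\tau^2\|\xi_k\|,\qquad I(d_k,d_l)\ge0 .$$

*Proof.* Put
$$\chi(j)=5\vartheta^{-2}\big(\cos\vartheta-\cos((j+1)\vartheta)\big).$$
Then $\chi\ge-\frac52$, and $\chi(j)\to\frac52j^2+5j$ as $\vartheta\to0$. The inequality

$$
\tfrac14j^2-5j+\chi(j)>0\qquad(j\in\mathbb Z\setminus\{0\}) \tag{4.2}
$$

is automatic for $|j|\ge21$. We fix $\vartheta$ so small that it holds for the remaining $j$, and we define $W$ by $4W^2\sin^2(\vartheta/2)=5\vartheta^{-2}$.

Since $\mathcal Dc_k=\Delta^2c_k+(1-\beta_{k-1})\Delta c_{k-1}$, Taylor expansion gives
$$e_k=\big(5i\tau+O(\tau^2)\big)\xi_k,\qquad\zeta_k=\tau^2\big(4\sin^2(\vartheta/2)\exp(-i\vartheta)+O(\tau^2)\big)w_k .$$
This proves the first two bounds.

Let $j=k-l\ne0$, and define $D\in\mathbb C$ by $\xi_k=(1+\tau D)\xi_l$. Then $w_k=|1+\tau D|\exp(ij\vartheta)w_l$. Substitution gives

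$$
\frac{I(d_k,d_l)}{\tau^2\|\xi_l\|^2}=\tfrac14|D|^2-5\operatorname{Im}D+\chi(j)+O\big(\tau(1+|D|^2)\big). \tag{4.3}
$$

Suppose that this is negative for some choices of $k,l$ along a sequence $\tau\to0$. Then $D$ stays bounded. Taking logarithms in $\exp((2\tau^2+i\tau)j)=1+\tau D$, we find an integer $M$ with
$$j\tau=2\pi M+\tau\operatorname{Im}D+O(\tau^2),\qquad\operatorname{Re}D=4\pi M+O(\tau).$$
Along a subsequence, $M$ is constant.

If $M=0$, we may also assume that $j$ is constant. Then $D\to ij$, and (4.3) contradicts (4.2). If $M\ne0$, the lower limit of (4.3) is at least $4\pi^2-25-\frac52>0$, which is again a contradiction. □

*Proof of Theorem 2.4.* For $j\ge1$ and a small $\tau_0>0$, put
$$\tau_j=2^{-j}\tau_0,\qquad h_j=\frac1{\rho_j}=\tau_j^2,\qquad\nu_j=(\cos2^{-j},\sin2^{-j}).$$
Choose $k_j\ge2$ such that $1-\beta_k\le\tau_j^4$ for $k\ge k_j$. Let $(\xi_{j,k},w_{j,k})$ be zero for $k<k_j$. For $k\ge k_j$, let it be $\delta_j$ times the sequence of Lemma 4.1 with $\tau=\tau_j$ and $\nu=\nu_j$. The amplitudes $\delta_j>0$ will be chosen last.

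We use indices $\alpha=(j,k)$ with $k\ge1$. An index is *exceptional* if $k\in\{k_j,k_j+1\}$, and *regular* otherwise. A regular datum is either zero or a multiple of a datum from Lemma 4.1.

*Step 1: regular data.* Two nonzero regular data with the same $j$ satisfy $I\ge0$, by Lemma 4.1.

Consider any other pair of regular data $d,d'$, with first indices $j,j'$. Either one of them is zero, or $\xi,\xi'$ lie on complex lines at an angle $|2^{-j}-2^{-j'}|\ne0$. In both cases,
$$\max(\|\xi\|,\|\xi'\|)\le2^{\min(j,j')+2}\|\xi'-\xi\| .$$
Hence $\|e\|=O(\tau_0)\|\xi'-\xi\|$ and $|w'-w|\,|\zeta'|=O(\tau_0^2)\|\xi'-\xi\|^2$. For small $\tau_0$, and for all amplitudes, such a pair satisfies

$$
I(d,d')\ge\tfrac18\|\xi'-\xi\|^2 . \tag{4.4}
$$

*Step 2: separating the exceptional indices.* Let $P_k(h)$ solve $\mathcal DP_k=-hP_k$ with $P_0=1$. It is a rational function of $h$ whose only pole is at $-1$, of order exactly $k$. For fixed $h>0$ we have $P_k(h)\to0$, because the limiting recurrence has characteristic roots $1/(1\pm i\sqrt h)$, of modulus less than one.

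Let $J$ be the entire solution of $\ddot J+\frac rt\dot J+J=0$ with $J(0)=1$ and $\dot J(0)=0$. By linearity and the monotonicity of the energy, every solution of (1.1) for $V(x)=x^2/2$ is a multiple of $J$. Theorem 2.2, applied on $\mathbb R$ with $g_1=0$ and $g_2(x)=x^2/2$, therefore gives

$$
\sup_k|P_k(h)-J(k\sqrt h)|\to0\quad\text{as }h\to0 . \tag{4.5}
$$

For $\sigma\in(1,2)$, define
$$\eta_{j,k}=\big(P_k(h_j),P_k(\sigma^2h_j)\big),\qquad Z=\{(J(t),J(\sigma t)):t\ge0\}\cup\{0\}.$$
The set $Z$ is compact, since $J(t)\to0$.

By comparing poles, we see that the functions $\sigma\mapsto P_k(\sigma^2h_j)$, $k\ge1$, differ from one another, from zero, and from every function $\sigma\mapsto J(\sigma t)$. Also, $J(t)=P_k(h_j)$ holds for only countably many $t$. So all but countably many $\sigma$ make the points $\eta_\alpha$ pairwise distinct and keep them outside $Z$. Fix such a $\sigma$.

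By (4.5) and $P_k(h)\to0$, the points $\eta_\alpha$ accumulate only on $Z$. Each of them is therefore isolated. Let $\varrho_j>0$ be a lower bound for the distance from each of $\eta_{j,k_j}$ and $\eta_{j,k_j+1}$ to all the other points $\eta_\alpha$.

The two exceptional data with first index $j$ have norm at most $\theta_j$, where $\theta_j$ is proportional to $\delta_j$. Pair one of them, in either order, with a regular datum whose first entry is $\xi$. Comparison with the zero datum in (4.4) gives
$$I\ge\tfrac18\|\xi\|^2-O(\theta_j\|\xi\|+\theta_j^2)\ge-C_1\theta_j^2 .$$
For two exceptional data, $I\ge-C_1\max(\theta_j,\theta_{j'})^2$. The constant $C_1$ is independent of the indices and amplitudes.

Choose $\delta_j$ so that $\theta_j\le1$ and $C_1\theta_j^2\le\varrho_j^2/4$. Together with Step 1, this gives

$$
\tfrac14\|\eta_{\alpha'}-\eta_\alpha\|^2+I(d_\alpha,d_{\alpha'})\ge0\quad\text{for all }\alpha,\alpha' . \tag{4.6}
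$$

*Step 3: interpolation.* Let $Q(q)=\frac12(\eta_1^2+\sigma^2\eta_2^2+\|\xi\|^2)$ and $q_\alpha=(\eta_\alpha,\xi_\alpha)$. The first equation of (4.1) prescribes $s_\alpha=\nabla Q(q_\alpha)-(0,e_\alpha)$. Define
$$\ell_\alpha(q,\zeta)=Q(q_\alpha)+\langle s_\alpha,q-q_\alpha\rangle+\tfrac14\|q-q_\alpha\|^2+\langle w_\alpha,\zeta\rangle,\qquad g_2=\sup_\alpha\ell_\alpha .$$
Since $\nabla^2Q\succeq I$, we have

$$
\ell_\alpha(q,\zeta)\le Q(q)-\tfrac14\|q-q_\alpha\|^2-\langle e_\alpha,\xi-\xi_\alpha\rangle+\langle w_\alpha,\zeta\rangle . \tag{4.7}
$$

Here $|w_\alpha|=W\|\xi_\alpha\|$, and $\|e_\alpha\|\le1+\frac18\|\xi_\alpha\|$ for small $\tau_0$. So the right side of (4.7) is bounded above in $\alpha$, and $g_2$ is a finite convex function. The function $V(q)=g_2(q,0)$ is strongly convex, because $V-\frac14\|\cdot\|^2$ is a supremum of affine functions.

By (4.6) and (4.7),
$$\ell_\alpha(q_{\alpha'},\zeta_{\alpha'})\le Q(q_{\alpha'})+\langle w_{\alpha'},\zeta_{\alpha'}\rangle=\ell_{\alpha'}(q_{\alpha'},\zeta_{\alpha'}) .$$
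Thus $\ell_{\alpha'}$ is active at its own point, and $(s_{\alpha'},w_{\alpha'})\in\partial g_2(q_{\alpha'},\zeta_{\alpha'})$. So (4.1) holds.

The subproblems in (1.3) have unique minimizers. Hence the $j$th sequence is the run with $\rho=\rho_j$, $x^0=((1,1),0)$ and $u^0=0$. For large $k$, the $\mathbb C^2$ component of $x_k$ is $(1+O(h_j))\xi_{j,k}$, whose norm tends to infinity. All solutions of (1.1) are bounded, by Lemma 6.2. This completes the proof. □

**Remark 4.2.** Momentum is known to destabilize the spiraling of ADMM near a solution [13]. This simpler, linear effect shows the limits of Corollary 2.3.

Take $n=1$, $m=2$, $g_1=0$ and $g_2(\xi,\zeta)=|\xi+\zeta|$. Start from $x^0=0$ and $y_0=(w_0,w_0)$, with $w_0\neq0$ small. Then $y_k=(w_k,w_k)$. As long as $|w_k|<1$, the numbers $c_k=\xi_k+ihw_k$ satisfy $\mathcal Dc_k=ic_k$, and $x_k=2\operatorname{Re}c_k$.

For this linear recurrence, put $\theta=(1-i)^{-1/2}$ with $\operatorname{Im}\theta>0$. The ratios $v_k=c_k/(\theta c_{k-1})$ satisfy $v_1=\theta$ and $v_k=(1+\beta_{k-1})\theta-\beta_{k-1}/v_{k-1}$. Hence $\operatorname{Im}v_k\ge\operatorname{Im}\theta$. Poincaré's theorem on recurrences then gives $c_k/c_{k-1}\to1/(1-\exp(i\pi/4))$, which is nonreal and has modulus greater than one.

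Thus $|x_k|$ reaches the order $1/\rho$, at a time that tends to infinity as $w_0\to0$. So Corollary 2.3(i) with $\epsilon=0$ fails for every $\rho$. If $g_2$ is replaced by the indicator function of $\{\xi+\zeta=0\}$, the recurrence holds forever, and the run is unbounded for every $\rho$.

## 5. Conclusion

For finite convex problems with a unique minimizer and a large penalty, accelerated ADMM is shadowed by its flow for all time, provided that both terms are definable or $g_2$ is differentiable. The reason is the dissipation of the algorithm, which outlasts the damping of the flow. Without these alternatives, even strong convexity of the objective does not prevent divergence at arbitrarily large penalties.

Our compactness argument gives no explicit bound on $\rho_0$, and it would be useful to know whether $\rho_0$ is polynomial in $1/\epsilon$ for a semialgebraic problem in Corollary 2.3(i). We have not treated the case where $g_1$ takes the value $+\infty$ and $g_2$ is finite. In that case the flow has impacts.

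## 6. Appendix

For completeness, we prove two standard facts about the flow, in the normalization of Section 3. The arguments follow the lines of [2, 7, 16].

**Lemma 6.1.** *Consider runs with $h\to0$ that satisfy (3.3), with a common constant, on time intervals exhausting $[0,\infty)$. Along a subsequence, the piecewise linear interpolants of $z_k$ and $\Delta z_k/\sqrt h$ at the times $t_k$ converge locally uniformly to $X$ and $\dot X$, where $X$ solves (1.1). For a late family, with time measured from $k_0$, the same holds on $[0,T]$ with $\ddot X\in-\partial V(X)$.*

*Proof.* We have
$$\frac{\Delta^2z_k}h=a_k-\frac{1-\beta_{k-1}}{\sqrt h}\cdot\frac{\Delta z_{k-1}}{\sqrt h}. \tag{6.1}$$
In the first case the right side is bounded, because $\|\Delta z_k\|\le2Chk$ and $1-\beta_k=O(1/k)$. In the second case it is bounded by (3.6).

The Arzelà–Ascoli theorem gives the limits $X$ and $\dot X$, with $\dot X$ Lipschitz. The curve lies in $\mathbb R^n$ because $x_k-z_k=O(h)$. In the first case, $\Delta z_0=0$ gives $\dot X(0)=0$.

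Along a further subsequence, the step functions with values $-\Pi a_k$ converge weakly-$*$ to a function $\gamma$. For $x\in\mathbb R^n$, (3.1) and (3.3) give
$$V(x)\ge V(x_k)-\langle\Pi a_k,x-x_k\rangle-O(h).$$
Integrating against nonnegative test functions, we get $\gamma(t)\in\partial V(X(t))$ almost everywhere.

Finally, $(1-\beta_k)/\sqrt h$ tends to $r/t$ locally uniformly on $t>0$ in the first case, and to $0$ in the second. We project (6.1) by $\Pi$ and pass to the limit. □

**Lemma 6.2.** *Along every solution of (1.1), the energy $\mathcal E=V(X)+\frac12\|\dot X\|^2$ is nonincreasing and tends to $0$. If $r\ge3$, then*
$$V(X(t))\le\frac{(r-1)^2\|X(0)-x_*\|^2}{2t^2}.$$

*Proof.* The chain rule for convex functions gives $\dot{\mathcal E}=-\frac rt\|\dot X\|^2$ almost everywhere. Thus $X$ and $\dot X$ are bounded, and $\int_1^\infty\|\dot X\|^2\,dt/t<\infty$.

By convexity, the bounded function $\varphi=\langle X-x_*,\dot X\rangle$ satisfies
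$$V(X)\le\|\dot X\|^2-\frac rt\varphi-\dot\varphi .$$
Dividing by $t$ and integrating by parts, we obtain $\int_1^\infty\mathcal E\,dt/t<\infty$. Since $\mathcal E$ is nonincreasing, it tends to $0$.

For $r\ge3$, the function $t^2V(X)+\frac12\|t\dot X+(r-1)(X-x_*)\|^2$ has derivative at most $(3-r)tV(X)\le0$. This gives the rate. □
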